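# Volume Convergence of Active Boosted Learning: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

ActBoost is an active learner that requests the label which most evenly splits the version space of boosted classifiers. The main theorem of Trapeznikov, Saligrama and Castañón asserts that $\log\epsilon/\log\lambda$ labels shrink this space to a fraction $\epsilon$ of its volume, for an explicit rate $\lambda$. We show that the theorem is false as stated, so it cannot be proved at full strength. We then give a short proof of a corrected form. The volume in excess of an explicit level $\delta\le K/\sqrt N$ decays at least as fast as the claimed rate, where $N$ is the number of weak learners and $K$ is the connectivity parameter. The original label count holds whenever $(2\lambda-1)\epsilon\ge\delta$. The proof does not need the original regularity condition. The level $\delta$ is sharp, and reaching half of it can take exponentially many labels under any strategy.

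## 1 Introduction

A pool-based active learner chooses which examples to have labeled, in the hope that a few labels will do the work of many. ActBoost [Trapeznikov et al., 2011] makes this choice for weighted majority votes of $N$ weak classifiers. It keeps the set of weight vectors that agree with the labels seen so far, and it queries the example that comes closest to halving the volume of this set. The main theorem of that paper (its Theorem 2) states that the volume then decays geometrically, provided the pool is connected and regular.

This statement needs a correction. It fails on a pool of eight examples with three weak classifiers. It cannot be repaired by stopping once all labels are determined, or by allowing a constant factor in the number of labels.

We therefore do not prove the printed theorem. We prove geometric decay down to a level $\delta$ that depends only on $N$ and $K$, and we show that this level cannot be lowered. The proof has two steps. A binomial count shows that neighboring examples disagree on a volume of at most $\delta$. A sign change then gives a linear recursion for the volume that is valid at every iteration. The original argument goes through a dichotomy with a free threshold and then invokes a regularity condition. Here there is no threshold to tune, no regularity condition, and no separate treatment of small version spaces.

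The closest earlier work is the analysis of generalized binary search in [Nowak, 2011], on which ActBoost is also built. Coherence, neighborliness and the sign change argument are due to Nowak (Lemmas 1 and 2 of arXiv:0910.4397), and we reprove the part that we use. Nowak handles small version spaces by removing one of finitely many hypotheses at a time. [Mussmann & Liang, 2018] assume instead that subsets of the disagreement regions can be split. Neither device gives a volume bound under the present hypotheses.

Another line of work compares greedy splitting with the best strategy for the given pool [Dasgupta, 2004, Gonen et al., 2013]. Those guarantees are relative and do not give an absolute rate. Our lower bound adapts an idea from [Dasgupta, 2004], namely a pool with many examples that each rule out very little. The representations of the uniform law on the simplex that we use are classical [Devroye, 1986, Chapter V]. Our contributions are the exact level $\delta$, the linear recursion and the counterexamples. We know of no earlier correction. We work from the published text of [Trapeznikov et al., 2011] and have not consulted its supplement. The counterexamples concern the statement itself.

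Section 2 fixes notation and recalls the original claim. Section 3 states the results, and the supplementary section proves them.

## 2 Active Boosted Learning

Let $\mathcal X$ be a finite pool and let $h_1,\dots,h_N:\mathcal X\to\{-1,+1\}$ be weak classifiers, with $N\ge2$. Let $Q$ be the simplex of probability vectors in $\mathbb R^N$, and let $\mu$ be Lebesgue measure on $Q$, scaled so that $\mu(Q)=1$. Each $q\in Q$ defines the boosted classifier
$$q(x)=\operatorname{sgn}\Big(\sum_j q_jh_j(x)\Big).$$
We describe an example by the set $A_x=\{j:h_j(x)=+1\}$. We write $q_A=\sum_{j\in A}q_j$ and $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$. Thus $q(x)$ is the sign of $q_{A_x}-\frac12$. Ties have measure zero and are ignored in all volume computations.

The version space $Q^t$ consists of the $q\in Q$ with $y\sum_jq_jh_j(x)\ge0$ for each of the first $t$ labeled pairs $(x,y)$. Put
$$v_t=\mu(Q^t),\qquad f_t(x)=\int_{Q^t}q(x)\,d\mu(q).$$
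At iteration $t$, ActBoost labels an unlabeled example that minimizes $|f_t(x)|$. If none is left, we set $Q^{t+1}=Q^t$. The original theorem and ours both concern this exact rule, rather than its sampled approximation.

**Connectivity:** For an integer $1\le K\le N$, two examples are $K$-neighbors if at most $K$ weak classifiers differ on them. The pool is $K$-connected if the resulting graph is connected.

**Coherence:** With $p$ ranging over probability vectors on $\mathcal X$,
$$\rho^*=\min_p\ \sup_{q\in Q}\Big|\sum_x p_x\,q(x)\Big|.$$
If the pool contains $\emptyset$ and $[N]$, then equal weights on these two examples show that $\rho^*=0$.

**Regularity:** Let $D(x,x')=\{q\in Q:q(x)\ne q(x')\}$. The pool is regular with constants $\alpha,\eta>0$ if
$$\mu(\tilde Q\cap D(x,x'))\ge\alpha\,\mu(D(x,x'))$$
for all $x,x'$ and all measurable $\tilde Q\subset Q$ with $\mu(\tilde Q)\ge1-\eta$. We require one $\alpha$ to serve for all $x,x',\tilde Q$, so our counterexamples also cover readings in which $\alpha$ may vary.

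**Claim** (Theorem 2 of [Trapeznikov et al., 2011]). *On a $K$-connected regular pool, ActBoost reaches $v_n\le\epsilon$ after $n=\lceil\log\epsilon/\log\lambda\rceil$ iterations, where*
$$\lambda=\max\Big\{\frac{1+\rho^*}{2},\ \frac12\Big(1+(1-\alpha)\frac{2K+1}{N}\Big)\Big\}.\tag{1}$$

Here $0<\epsilon<1$, and the Claim has content only when $\lambda<1$.

## 3 Theory

We begin with a negative result, which shows that the Claim must be modified.

**Theorem 1.** *Let $N=3$, let the pool consist of all eight sign patterns, and label it by $q^*=(\frac13,\frac13,\frac13)$. The pool is $1$-connected and has $\rho^*=0$. For every $\alpha\in(0,1)$ it is regular with $\eta=(1-\alpha)/4$. ActBoost gives*
$$v_n=\max\{1-n/4,\ 1/4\}.$$

For this pool $\lambda=1-\alpha/2<1$, so the Claim fails for every $\epsilon<1/4$. It also fails at attainable volumes. With $\alpha=4/5$ it promises $v_2\le9/25$, whereas $v_2=1/2$.

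Closure under negation, which is assumed elsewhere in the original paper, does not help. Adding the three negated classifiers gives $N=6$, $K=2$ and, with $\operatorname{sgn}(0)=0$, again $\rho^*=0$. This pool is regular by Lemma 2 below, and $\lambda<1$. The target has margin $1/3$, so a neighborhood of it with positive volume survives all queries.

### 3.1 Volume Convergence Rate

Let $Z$ be binomial with $N-1$ trials and success probability $\frac12$, and define
$$\delta=\max_{0\le a\le N-K}\Pr(a\le Z<a+K).\tag{2}$$
This number converts Hamming distance into volume.

**Lemma 1.** *If $x$ and $x'$ are $K$-neighbors, then $\mu(D(x,x'))\le\delta$. Moreover, $1/N\le\delta\le K/\sqrt N$.*

Our main result follows from this lemma and the definition of coherence.

**Theorem 2.** *Run ActBoost on a $K$-connected pool with arbitrary labels, and let $\lambda_0=(1+\rho^*)/2$.*

*(1) For every $n\ge0$,*
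$$v_n-\delta\le\lambda_0^{\,n}\,(1-\delta).$$

*(2) Let $\lambda_0\le\lambda<1$ and $0<\epsilon<1$. If $(2\lambda-1)\epsilon\ge\delta$, then $v_n\le\epsilon$ for $n=\lceil\log\epsilon/\log\lambda\rceil$.*

The rate in Equation (1) is at least $\lambda_0$. The first part therefore proves the Claim for every $\epsilon$ once "volume" is replaced by "volume in excess of $\delta$". The second part gives the Claim unchanged in the stated range of $\epsilon$. Neither part assumes regularity.

**Regularity Condition:** The next lemma explains why this assumption drops out.

**Lemma 2.** *For every pool and every $\alpha\in(0,1)$, regularity holds with some $\eta>0$. For a $K$-connected pool with $\rho^*<1$, it never holds with $\eta\ge\delta$.*

Since $\eta$ does not appear in Equation (1), the condition excludes no pool from the Claim.

### 3.2 Sharpness

**Example:** Let $a$ attain the maximum in (2). Take the stumps $h_j(x)=\operatorname{sgn}(x-j+\frac12)$ on the integers $0,\dots,a$ and $a+K,\dots,N$. As a family of sets, this pool is
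$$\mathcal C=\{[i]:0\le i\le a\ \text{ or }\ a+K\le i\le N\}.$$
It is $K$-connected and has $\rho^*=0$. By Equation (3) in the proof of Lemma 1, the neighbors $[a]$ and $[a+K]$ disagree on a set $W$ of volume exactly $\delta$. Apart from ties, every $q\in W$ labels $[i]$ negative for $i\le a$ and positive for $i\ge a+K$. With these labels, $v_n\ge\delta$ for all $n$. Hence $\delta$ cannot be lowered in Lemma 1 or in the first part of Theorem 2, for any $N$ and $K$.

The example also corrects Lemma 1 of [Trapeznikov et al., 2011], which bounds the disagreement volume by $(2K+1)/N$. For $N=15$ and $K=1$ we have $\delta=3432/16384>3/15$.

In this example the volume stalls because nothing is left to learn. One might hope that geometric decay continues as long as the labels are undetermined. It does not.

**Theorem 3.** *Let $N=3m$ with $m$ odd, let $1\le K\le N$, and put $\beta=(27/32)^m$. There is a $K$-connected pool with $\rho^*=0$ and the following properties.*

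*(1) Every labeling of the whole pool leaves a version space of volume at most $\beta$.*

*(2) If the target is $q^*=(\frac1N,\dots,\frac1N)$, then any $n$ labels leave a version space of volume at least $\delta-n\beta$.*

Take $K=1$ and $N$ large, and recall that $\delta\ge1/N$. By Theorem 2, ActBoost reaches volume $2\delta$ on this pool within $\lceil\log_2N\rceil$ labels. Volume $\delta/2$ is attainable, since $\beta<\delta/2$, and the Claim promises it within $O(\log N)$ labels. Yet every strategy needs at least $(32/27)^{N/3}/(2N)$ labels to reach it.

The generalization bound in Theorem 3 of [Trapeznikov et al., 2011] uses the claimed rate on a sparse version space. Our results do not establish that bound.

## References

[Dasgupta, 2004] Dasgupta, S. (2004). Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems* (pp. 337–344).

[Devroye, 1986] Devroye, L. (1986). *Non-Uniform Random Variate Generation*. Springer.

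[Gonen et al., 2013] Gonen, A., Sabato, S., & Shalev-Shwartz, S. (2013). Efficient active learning of halfspaces: an aggressive approach. *Journal of Machine Learning Research*, 14. arXiv:1208.3561.

[Mussmann & Liang, 2018] Mussmann, S. & Liang, P. (2018). Generalized binary search for split-neighborly problems. In *Proceedings of the 21st International Conference on Artificial Intelligence and Statistics*. arXiv:1802.09751.

[Nowak, 2011] Nowak, R. D. (2011). The geometry of generalized binary search. *IEEE Transactions on Information Theory*, 57(12), 7893–7906. arXiv:0910.4397.

[Trapeznikov et al., 2011] Trapeznikov, K., Saligrama, V., & Castañón, D. (2011). Active boosted learning (ActBoost). In *Proceedings of the 14th International Conference on Artificial Intelligence and Statistics* (pp. 743–751).

## Supplementary Section

The first two proofs make up the entire convergence argument. The others concern the negative results.

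### Proof of Lemma 1

The partial sums $s_i=q_{[i]}$ map $Q$ affinely and bijectively onto $\{0\le s_1\le\dots\le s_{N-1}\le1\}$. Under $\mu$ they are therefore distributed as $N-1$ independent uniform points of $[0,1]$ in sorted order. The number $Z$ of these points below $\frac12$ has the binomial law used in (2), and
$$q_{[i]}<\tfrac12\iff i\le Z\qquad(0\le i\le N).\tag{3}$$
Permuting coordinates preserves $\mu$, so we may assume that $A_x\cap A_{x'}=[i]$ and $A_x\cup A_{x'}=[k]$, with $k-i\le K$. Disagreement forces $q_{[i]}<\frac12<q_{[k]}$, and hence $i\le Z<k$. This event has probability at most $\delta$.

For the size of $\delta$, note that $Z$ takes $N$ values, so $\delta\ge1/N$. With $r=\lfloor N/2\rfloor$, the largest point probability of $Z$ is $c=\binom{2r}{r}4^{-r}=\prod_{j=1}^r\frac{2j-1}{2j}$. Since
$$c^2\le\prod_{j=1}^r\frac{2j-1}{2j}\cdot\frac{2j}{2j+1}=\frac1{2r+1}\le\frac1N,$$
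we get $\delta\le Kc\le K/\sqrt N$. ∎

### Proof of Theorem 2

Fix $t$ and let $b=\min_{x\in\mathcal X}|f_t(x)|\le v_t$. An already labeled example has $|f_t(x)|=v_t$, the largest possible value, so the example that ActBoost selects attains $b$. Giving $x$ the label $y$ leaves volume $\frac12(v_t+yf_t(x))$. Therefore
$$v_{t+1}\le\tfrac12(v_t+b).\tag{4}$$
This also holds when the pool is exhausted, since then $b=v_t$.

Suppose that $f_t$ is nonnegative everywhere or negative everywhere. Averaging with a vector $p$ that attains $\rho^*$ gives
$$b\le\Big|\sum_xp_xf_t(x)\Big|=\Big|\int_{Q^t}\sum_xp_x\,q(x)\,d\mu\Big|\le\rho^*v_t.$$
Otherwise, connectivity provides $K$-neighbors with $f_t(x)\ge0>f_t(x')$, and Lemma 1 gives
$$2b\le f_t(x)-f_t(x')\le2\mu(D(x,x'))\le2\delta.$$
In both cases,
$$b\le\max\{\rho^*v_t,\ \delta\}.\tag{5}$$

*Part (1).* We have $b\le\rho^*v_t+(1-\rho^*)\delta$. This is clear if $b\le\rho^*v_t$. If instead $b\le\delta$, it follows by averaging the bounds $b\le v_t$ and $b\le\delta$. Substituting in (4) yields
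$$v_{t+1}-\delta\le\lambda_0\,(v_t-\delta),$$
and we iterate from $v_0=1$.

*Part (2).* While $v_t>\epsilon$, both terms in the maximum in (5) are at most $(2\lambda-1)v_t$, so (4) gives $v_{t+1}\le\lambda v_t$. The volumes are nonincreasing. Thus $v_n>\epsilon$ would imply $v_n\le\lambda^n\le\epsilon$, a contradiction. ∎

### Proof of Lemma 2

Let $d$ be the smallest positive value of $\mu(D(x,x'))$, or $1$ if there is none, and put $\eta=(1-\alpha)d$. If $D=D(x,x')$ has positive volume and $\mu(\tilde Q)\ge1-\eta$, then
$$\mu(\tilde Q\cap D)\ge\mu(D)-(1-\alpha)d\ge\alpha\,\mu(D).$$
If $\mu(D)=0$, the condition is trivial.

Now let the pool be $K$-connected with $\rho^*<1$. No $q$ gives every example the same label $\pm1$, so almost every $q$ disagrees on some pair of neighbors. There are finitely many pairs, so one of them has $\mu(D)>0$, and $\mu(D)\le\delta$ by Lemma 1. If $\eta\ge\delta$, the set $\tilde Q=Q\setminus D$ violates regularity for every $\alpha>0$. ∎

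### Proof of Theorem 1

The pool is the three-dimensional cube, which is $1$-connected. It contains $\emptyset$ and $[3]$, so $\rho^*=0$.

The triangle $Q$ splits into the three corners $C_j=\{q:q_j>\frac12\}$ and a central triangle containing $q^*$. Each piece has volume $\frac14$. The example $\{j\}$ is positive exactly on $C_j$, and its complement is negative exactly on $C_j$. The predictions on $\emptyset$ and $[3]$ do not depend on $q$. All disagreement volumes are thus multiples of $\frac14$, and the computation in Lemma 2 gives regularity with $\eta=(1-\alpha)/4$.

Each label removes one remaining corner or nothing. An example that removes a corner has $|f_t|<v_t$, because the central triangle survives. An example that removes nothing has $|f_t|=v_t$. ActBoost therefore removes one corner in each of its first three iterations and nothing afterwards. ∎

### Proof of Theorem 3

Write $N=2r+1$. The law of $Z$ is unimodal with mode $r$, so we may choose $a$ attaining (2) with $a\le r<a+K$. Call a subset of $[N]$ *small* if it has at most $m$ elements. The pool consists of the family $\mathcal C$ from Section 3.2 together with all small sets. Each small set is joined to $\emptyset\in\mathcal C$ by deleting one element at a time. The pool is therefore $K$-connected, and $\rho^*=0$.

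We use the following classical fact [Devroye, 1986, Chapter V]. If $E_1,\dots,E_N$ are independent exponential variables of mean one, then $(E_1,\dots,E_N)/\sum_jE_j$ has law $\mu$. For a small set $A$, Markov's inequality gives
$$\mu\big(q_A\ge\tfrac12\big)\le\mathbb E\exp\Big(\tfrac13\sum_{j\in A}E_j-\tfrac13\sum_{j\notin A}E_j\Big)=\big(\tfrac32\big)^{|A|}\big(\tfrac34\big)^{3m-|A|}\le\beta.\tag{6}$$

*Part (1).* If some small set is labeled positive, (6) applies. Otherwise every consistent $q$ has $q_A\le\frac12$ for all small $A$. Split the coordinates into $m$ fixed triples, and let $Y_i$ be twice the maximum minus the sum of the variables $E_j$ in the $i$th triple. Choosing $A$ to contain the largest coordinate of each triple shows that consistency forces $\sum_iY_i\le0$. The $Y_i$ are independent, and
$$\mathbb E\,e^{-Y_i}=\int_{[0,\infty)^3}e^{-2\max(u_1,u_2,u_3)}\,du=\int_0^\infty3s^2e^{-2s}\,ds=\tfrac34.$$
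By Markov's inequality the volume is at most $(3/4)^m\le\beta$.

*Part (2).* The target labels $A$ positive exactly when $|A|>r$. By (3) and the choice of $a$, almost every $q$ in $W=\{a\le Z<a+K\}$ agrees with the target on all of $\mathcal C$. Labels from $\mathcal C$ thus remove no volume from $W$. Every small set is labeled negative, since $m\le r$, and by (6) its label removes volume at most $\beta$. After any $n$ labels, the remaining volume is at least $\mu(W)-n\beta=\delta-n\beta$. ∎
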